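\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\T}{^{\mathrm{T}}}

\begin{document}

\title{Finite-Time Stability in Model-Free Control:\\
Counterexamples, Exact Rates and a Corrected Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note examines the two theorems of Sanyal's discrete-time framework for model-free control
(arXiv:1907.10840). They assert that an output observer converges in finite time and that a tracking
controller is exponentially stable. Both are false as stated, so neither has a proof, simpler or otherwise.
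We prove what does hold when measurements are noise-free and, for the controller, when the model estimate
is exact from some instant on. The observer is globally asymptotically stable, but for almost every initial
error it converges only at a polynomial rate, which we find exactly. The same holds for the controller if
an explicit polynomial in its gains is Schur stable. The ordering imposed on those gains in the original
work ensures this for system orders up to three, but for no higher order. We then replace one gain by its
positive part. The modified observer is finite-time stable for all the original parameters, with an explicit
settling time bound. Under the Schur condition, which is necessary, the modified controller is exponentially
stable, uniformly on bounded sets of initial errors. The proofs use only Bernoulli's inequality and the
solution formula for linear difference equations.
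\end{abstract}

\section{Introduction}\label{sec:intro}
Model-free control seeks to make the output of a plant follow a reference when no reliable model of the
plant is at hand. The approach of Fliess and Join~\cite{FJ} replaces the plant by an ultra-local model whose
unknown term is estimated online. Sanyal~\cite{S19} proposed a nonlinear discrete-time version, guided by
the continuous-time theory of finite-time stability of Bhat and Bernstein~\cite{BB}. That paper contains two
theorems. The first asserts that an output observer has zero error after finitely many steps. The second
asserts that a feedback law tracks a reference exponentially once the model estimate is exact.

The aim of this work was a simpler proof of these theorems. That aim cannot be met, because
\emph{both statements are false}. Each design multiplies an error vector at every step by the gain
$(w-1)/(w+1)$, where $w$ is a positive multiple of a positive power of the norm of the error. If $0<w<1$,
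this gain lies strictly between $-1$ and $0$. The next error is then smaller but not zero, so again $0<w<1$.
Hence the error never vanishes. As it shrinks the gain tends to $-1$, which also rules out exponential decay.

The finite-time arguments of~\cite{S19} rest on a discrete Lyapunov lemma. A revised lemma with a simpler
proof is given in~\cite{S20}, where it is applied to the same gain, but the revision is also false
(Remark~\ref{rem:gap}). Valid Lyapunov conditions for finite-time stability in discrete time were given by
Haddad and Lee~\cite{HL}. They lead to maps with a dead zone, whose relation to implicit discretization is
discussed in~\cite{Br}. Rubaiyat and Poveda~\cite{RP} study fixed-time stability through functions that force
the state to zero in one step near the origin, and their examples use the positive part of a radial gain.
The correction made below is an instance of this known dead-zone device. Our rate calculation uses the
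classical method of taking reciprocals near a neutral fixed point~\cite[Ch.~8]{dB}. We know of no earlier
statement of the counterexamples or of the exact rates for the laws of~\cite{S19}.

In place of the two theorems, we determine how the original laws converge and show that a small change to
the laws gives the intended conclusions. For the controller, the rates and the correction both require a
Schur condition on the gains, which we show to be necessary. Everything follows from one scalar recursion,
and no result of~\cite{S19} or~\cite{S20} is used.

Section~\ref{sec:sys} states the assumptions, the laws and the two claims. Section~\ref{sec:obs} analyzes
the scalar recursion and applies it to the observer. Section~\ref{sec:con} treats the controller.
Section~\ref{sec:num} evaluates the results for the gains used in~\cite{S19}, and Section~\ref{sec:conc}
concludes.

\section{System assumptions and the claims under study}\label{sec:sys}
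Let $y_k\in\bR^l$ be the output and $u_k\in\bR^m$ the input at step $k$. Write $\sigma$ for the forward
shift, $\sigma y_k=y_{k+1}$, and $y_k^{(j)}=(\sigma-1)^jy_k$ for forward differences. The ultra-local model
of order $\nu\ge1$ is
\begin{equation}\label{ulm}
y_k^{(\nu)}=\cF_k+\cG_ku_k,
\end{equation}
where $\cG_k\in\bR^{l\times m}$ is known and has rank $l$, and $\cF_k$ is unknown with estimate
$\hat\cF_k$. As in the two theorems of~\cite{S19}, the laws below are evaluated on the true output and its
differences, without measurement noise.

Given a norm $\|x\|=(x\T Lx)^{1/2}$ with $L=L\T$ positive definite, and constants $a\in\,]0,1[$ and $b>0$,
define
\begin{equation}\label{gain}
w(x)=\frac{\|x\|^a}{b},\qquad g(x)=\frac{w(x)-1}{w(x)+1},\qquad g_+(x)=\max\{g(x),0\}.
\end{equation}
We write each law with a gain $h$. The choice $h=g$ gives the \emph{original} law of~\cite{S19}, and
$h=g_+$ gives the \emph{clipped} law. Both gains are continuous, and they differ only where $w<1$.

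For the observer, take any such $L$, any $b=\beta>0$, and $a=2-2/p$ with $p\in\,]1,2[$. The law is
\begin{equation}\label{obs}
\hat y_{k+1}=y_{k+1}+h(e^o_k)\,e^o_k,\qquad e^o_k=\hat y_k-y_k.
\end{equation}

\medskip\noindent\textbf{Claim A} \cite[Theorem 1]{S19}. \emph{With $h=g$, the observer \eqref{obs} is
Lyapunov stable and $e^o_k=0$ for all sufficiently large $k$.}\medskip

For the controller, take $L=I$, any $b=\eta>0$, and $a=2-2/q$ with $q\in\,]1,2[$. Let $e_k=y_k-y_k^d$ be the
error in tracking a reference $y^d_k$. For real gains $c_1,\dots,c_{\nu-1}$, set
\begin{equation}\label{PQ}
P(z)=z^{\nu-1}+c_1z^{\nu-2}+\dots+c_{\nu-1},\qquad Q(z)=P(z-1),
\end{equation}
with $P=Q=1$ if $\nu=1$, and define
\begin{equation}\label{sk}
s_k=e_k^{(\nu-1)}+c_1e_k^{(\nu-2)}+\dots+c_{\nu-1}e_k=Q(\sigma)e_k.
\end{equation}
The control law is
\begin{equation}\label{law}
\cG_ku_k=(y_k^d)^{(\nu)}-\hat\cF_k-\bigl(1-h(s_k)\bigr)s_k-\sum_{j=1}^{\nu-1}c_je_k^{(\nu-j)}.
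\end{equation}
Since $1-g(s)=2\eta/\bigl((s\T s)^{1-1/q}+\eta\bigr)$, the case $h=g$ is the law of~\cite{S19}. Clipping
caps this coefficient at $1$. The gains in~\cite{S19} are required to satisfy
\begin{equation}\label{order}
1>c_1>\dots>c_{\nu-1}>0,
\end{equation}
and the following hypothesis is made there.

\begin{assumption}\label{ass}
The estimate $\hat\cF_k$ equals $\cF_k$ from some instant on.
\end{assumption}

Nothing is assumed about the estimate before that instant, so we label it $k=0$ and measure stability from
it.

\medskip\noindent\textbf{Claim B} \cite[Theorem 2]{S19}. \emph{With $h=g$, under \eqref{order} and
Assumption~\ref{ass}, the law \eqref{law} tracks $y_k^d$ with exponential stability.}

\section{Model-free output observer}\label{sec:obs}
\subsection{Convergence of the error recursion in discrete time}
Both designs lead to the recursion
\begin{equation}\label{rec}
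x_{k+1}=h(x_k)\,x_k .
\end{equation}
Because $|h|\le1$, the norm $\|x_k\|$ is nonincreasing for either gain. Put $w_k=w(x_k)$. Whenever
$h(x_k)=g(x_k)$, taking norms gives
\[ w_{k+1}=f(w_k),\qquad\text{where } f(w)=w\left|\frac{w-1}{w+1}\right|^a . \]

\begin{lemma}\label{lem:f}
If $w\ge1$, then $f(w)\le w-a$. If $0<w<1$, then $0<f(w)<w$ and
\begin{equation}\label{recip}
\frac{2a}{1+w}\le\frac1{f(w)}-\frac1w\le\frac{2a}{1-w}.
\end{equation}
\end{lemma}
\begin{proof}
We use Bernoulli's inequality $(1+t)^a\le1+at$, valid for $t\ge-1$. For $w\ge1$ it gives
\[ f(w)=w\Bigl(1-\frac2{w+1}\Bigr)^a\le w-\frac{2aw}{w+1}\le w-a. \]
For $0<w<1$, it is clear that $0<f(w)<w$, and the same inequality gives
\[ \frac{f(w)}{w}\le1-\frac{2aw}{1+w},\qquad \frac{w}{f(w)}\le1+\frac{2aw}{1-w}. \]
The first of these implies $w/f(w)\ge1+2aw/(1+w)$. Subtracting $1$ from the two bounds on $w/f(w)$ and
dividing by $w$ gives \eqref{recip}.
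\end{proof}

On $[1,\infty[$, the function $f$ is continuous and increases strictly from $0$ to $\infty$. We can
therefore define $\omega_0=1$ and let $\omega_{j+1}$ be the unique point of $[1,\infty[$ with
$f(\omega_{j+1})=\omega_j$. Lemma~\ref{lem:f} gives $\omega_{j+1}\ge\omega_j+a$. Define
\begin{equation}\label{E}
\cE=\{0\}\cup\bigcup_{j\ge0}\{x: w(x)=\omega_j\}.
\end{equation}
This set consists of the origin and countably many ellipsoidal surfaces. It has Lebesgue measure zero, and
it contains no point with $0<w<1$.

\begin{proposition}\label{prop:rec}
The solutions of \eqref{rec} have the following properties.
\begin{enumerate}
\item[(a)] If $h=g_+$, then $x_k=0$ for all $k\ge w(x_0)/a$.
\item[(b)] If $h=g$, then $x_k$ reaches zero in finitely many steps if and only if $x_0\in\cE$. For
$x_0\notin\cE$,
\begin{equation}\label{rate}
\lim_{k\to\infty}k^{1/a}\|x_k\|=\Bigl(\frac b{2a}\Bigr)^{1/a}.
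\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
(a) If $w_k\le1$, then $w_{k+1}=0$. Otherwise $w_{k+1}=f(w_k)\le w_k-a$. By induction,
$w_k\le\max\{w_0-ka,0\}$.

(b) Since $f<1$ on $[0,1[$, the point $\omega_{j+1}$ is the only preimage of $\omega_j$ under $f$. Thus
$w_j=1$ if and only if $w_0=\omega_j$. The zeros of $f$ are $0$ and $1$, so zero is reached exactly when
$x_0\in\cE$.

Now let $x_0\notin\cE$. By Lemma~\ref{lem:f}, the sequence $w_k$ enters $]0,1[$ and stays there. From then
on, \eqref{recip} shows that $1/w_k$ grows by at least $a$ at each step, so $w_k\to0$. Applying
\eqref{recip} again gives $1/w_{k+1}-1/w_k\to2a$. Averaging these increments yields $1/(kw_k)\to2a$, which
is \eqref{rate}.
\end{proof}

\subsection{The original and clipped output observers}
The next result disproves Claim~A and establishes its conclusion for the clipped law.

\begin{theorem}\label{thm:obs}
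Consider the observer \eqref{obs}, with $L=L\T$ positive definite, $\beta>0$, $p\in\,]1,2[$ and $a=2-2/p$.
\begin{enumerate}
\item[(a)] The clipped observer is Lyapunov stable, and $e_k^o=0$ for all
\[ k\ge\frac{\bigl((e_0^o)\T Le_0^o\bigr)^{1-1/p}}{a\beta}. \]
\item[(b)] The original observer is globally asymptotically stable. Its error vanishes in finite time if
and only if $e^o_0\in\cE$. Otherwise $k^{1/a}\|e_k^o\|\to\bigl(\beta/(2a)\bigr)^{1/a}$. In particular,
Claim~A is false for every choice of $L$, $\beta$ and $p$.
\end{enumerate}
\end{theorem}
\begin{proof}
The error $x_k=e_k^o$ satisfies \eqref{rec}. Its norm is nonincreasing, which gives Lyapunov stability.
The remaining assertions are those of Proposition~\ref{prop:rec} with $b=\beta$.
\end{proof}

\begin{remark}\label{rem:gap}
The argument in~\cite{S19} starts from the inequality $V_{k+1}-V_k\le-\gamma(V_k)V_k^\alpha$, with
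$0<\alpha<1$. Lemma~1 there assumes $\gamma(V)\ge(1-\varepsilon)\gamma(V_0)$ for $\chi V_0<V<V_0$, and its
proof takes $\chi$ arbitrarily small while $\varepsilon<1$ stays fixed. For the observer, however,
$\gamma(V)\to0$ as $V\to0$, which forces $\varepsilon\to1$ as $\chi\to0$.

Corollary~1 of~\cite{S19} asserts that any bounded class-$\mathcal K$ function $\gamma$ gives finite-time
convergence. Lemma~1 of~\cite{S20} asserts the same if, for some $\varepsilon>0$, one has
$\gamma(V)\ge\varepsilon^{1-\alpha}$ for all $V\ge\varepsilon$. Its proof also uses this bound for
$V<\varepsilon$. One example refutes both statements. Take
\[ y_{k+1}=\frac{(1-\sqrt{|y_k|})^2}{1+|y_k|}\,y_k,\qquad V_k=|y_k|,\qquad
\gamma(V)=\frac{2V}{1+V}. \]
Then $V_{k+1}-V_k=-\gamma(V_k)V_k^{1/2}$, and both hypotheses hold, the second with $\varepsilon=1$. Yet
$0<y_0<1$ implies $0<y_k<1$ for all $k$.
\end{remark}

\begin{remark}
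The first order observer for $\cF_k$ in~\cite[Proposition 1]{S19} uses the same gain $g$. When $\cF_k$ is
constant, its error satisfies \eqref{rec}. By Proposition~\ref{prop:rec}, it then meets
Assumption~\ref{ass} only for initial errors in $\cE$, whereas its clipped version always does.
\end{remark}

\section{Model-free feedback tracking control}\label{sec:con}
\subsection{Choice of the manifold gains}
A polynomial is \emph{Schur} if all its roots lie in the open unit disc. In~\cite{S19}, stability of the
motion on $s_k=0$ is inferred from $P$ being Schur. By \eqref{sk}, that motion is governed by $Q$ instead.
This is a second, independent obstacle to Claim~B.

\begin{lemma}\label{lem:gains}
For $\nu\le3$, condition \eqref{order} implies that $Q$ is Schur. For every $\nu\ge4$, some gains
satisfying \eqref{order} give $Q$ a root of modulus greater than one. For every $\nu$, some gains
satisfying \eqref{order} make $Q$ Schur.
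\end{lemma}
\begin{proof}
The roots of $Q$ are the numbers $1+\lambda$ with $P(\lambda)=0$. There are none for $\nu=1$, and the only
one for $\nu=2$ is $1-c_1$. Let $\nu=3$. If the roots of $P$ are real, they are negative with sum
$-c_1>-1$, so they lie in $]-1,0[$. If they are not real, then $|1+\lambda|^2=1-c_1+c_2<1$.

For $\nu\ge4$, take $c_j=\rho^j$ with $0<\rho<1$. Then $P(z)=(z^\nu-\rho^\nu)/(z-\rho)$ has the root
$\lambda=\rho\exp(2\pi i/\nu)$. Its real part is nonnegative, so $|1+\lambda|^2\ge1+\rho^2>1$.

Finally, for $\nu\ge2$, take $c_j=\binom{\nu-1}{j}\rho^j$ with $0<\rho<1/(\nu-1)$. With $c_0=1$, we have
$c_{j+1}/c_j\le(\nu-1)\rho<1$, so \eqref{order} holds. Also $Q(z)=(z-1+\rho)^{\nu-1}$ is Schur.
\end{proof}

\subsection{Output trajectory tracking}
Taking a difference in \eqref{sk} and substituting \eqref{ulm} and \eqref{law} gives
\[ s_{k+1}-s_k=e_k^{(\nu)}+\sum_{j=1}^{\nu-1}c_je_k^{(\nu-j)}
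=\cF_k-\hat\cF_k-\bigl(1-h(s_k)\bigr)s_k. \]
Under Assumption~\ref{ass}, the closed loop for $k\ge0$ is therefore
\begin{equation}\label{loop}
Q(\sigma)e_k=s_k,\qquad s_{k+1}=h(s_k)s_k.
\end{equation}
Its state is $\xi_k=(e_k,\dots,e_{k+\nu-1})$, with norm $\|\xi_k\|=\max_{0\le j<\nu}\|e_{k+j}\|$. The vector
$s_0$ is a surjective linear function of $\xi_0$. Hence $s_0\notin\cE$ for almost every $\xi_0$, and there
is a constant $\kappa$ such that
\begin{equation}\label{sbound}
\|s_k\|\le\|s_0\|\le\kappa\|\xi_0\|\quad\text{for all }k\ge0.
\end{equation}

If $Q$ is Schur, there are constants $C\ge1$ and $\theta\in\,]0,1[$ such that every solution of
$Q(\sigma)d_k=r_k$ satisfies
\begin{equation}\label{voc}
\|d_k\|\le C\theta^k\max_{0\le j<\nu}\|d_j\|+C\sum_{j=0}^k\theta^{k-j}\|r_j\|.
\end{equation}
This is trivial for $\nu=1$. For $\nu\ge2$, it is the variation of constants formula for the companion
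matrix $A$ of $Q$, since $\|A^k\|=O(\theta^k)$ for any $\theta$ above the spectral radius of $A$.

\begin{theorem}\label{thm:con}
Consider the model \eqref{ulm} with the law \eqref{law}, under Assumption~\ref{ass}. Let $\eta>0$,
$q\in\,]1,2[$ and $a=2-2/q$.
\begin{enumerate}
\item[(a)] If $Q$ is Schur and $h=g_+$, then $s_k=0$ for all $k\ge\|s_0\|^a/(a\eta)$. Moreover, for each
$R>0$ there is a constant $C_R$ such that
\[ \|e_k\|\le C_R\,\theta^k\|\xi_0\|\quad\text{for all }k\ge0\text{ whenever }\|\xi_0\|\le R. \]
\item[(b)] If $Q$ is Schur and $h=g$, the closed loop is globally asymptotically stable. If $s_0\in\cE$,
then $\|e_k\|=O(\theta^k)$. Otherwise
\begin{equation}\label{erate}
\lim_{k\to\infty}k^{1/a}\|e_k\|=\frac1{|Q(-1)|}\Bigl(\frac\eta{2a}\Bigr)^{1/a}.
\end{equation}
\item[(c)] If $Q$ is not Schur, then for either gain there are arbitrarily small initial states from which
$e_k$ does not tend to zero. If $Q$ has a root of modulus greater than one, they can be chosen so that
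$e_k$ is unbounded.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The first assertion is Proposition~\ref{prop:rec}(a). If $\|\xi_0\|\le R$, it gives $s_j=0$ for
$j\ge N:=\lceil(\kappa R)^a/(a\eta)\rceil$. Now \eqref{voc} and \eqref{sbound} give the bound with
$C_R=C\bigl(1+\kappa\sum_{j<N}\theta^{-j}\bigr)$.

(b) By \eqref{voc} and \eqref{sbound}, $\|e_k\|\le C\bigl(1+\kappa/(1-\theta)\bigr)\|\xi_0\|$, so the loop is
Lyapunov stable. If $s_0\in\cE$, only finitely many $s_j$ are nonzero, and \eqref{voc} gives
$\|e_k\|=O(\theta^k)$.

Let $s_0\notin\cE$. Then $s_k\to0$ and $g(s_k)\to-1$, so $s_{k+j}=\bigl((-1)^j+o(1)\bigr)s_k$ for each fixed
$j$. It follows that $Q(\sigma)s_k=\bigl(Q(-1)+o(1)\bigr)s_k$, where $Q(-1)\ne0$ because $Q$ is Schur. Set
$d_k=e_k-s_k/Q(-1)$. By \eqref{rate},
\[ r_k:=Q(\sigma)d_k=s_k-\frac{Q(\sigma)s_k}{Q(-1)}=o(k^{-1/a}). \]
Splitting the sum in \eqref{voc} at $j=k/2$ gives
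\[ \|d_k\|\le O(\theta^{k/2})+\frac C{1-\theta}\max_{k/2\le j\le k}\|r_j\|=o(k^{-1/a}). \]
Thus \eqref{erate} follows from \eqref{rate}. In both cases $e_k\to0$.

(c) Let $Q(\zeta)=0$ with $|\zeta|\ge1$, and let $v\in\bR^l$ be nonzero. The sequences
$e_k=\operatorname{Re}(\zeta^k)v$ and $e_k=\operatorname{Im}(\zeta^k)v$ both solve \eqref{loop} with
$s_k\equiv0$. At least one of them does not tend to zero, and at least one is unbounded if $|\zeta|>1$.
The vector $v$ can be taken arbitrarily small.
\end{proof}

\begin{corollary}
Claim~B is false for every order $\nu$ and every choice of the gains. Under \eqref{order} and
Assumption~\ref{ass}, the clipped law has the exponential stability stated in Theorem~\ref{thm:con}(a)
whenever $\nu\le3$. For $\nu\ge4$, it has this property if and only if $Q$ is Schur.
\end{corollary}
\begin{proof}
The hypotheses of Claim~B are met by the scalar plant $y_k^{(\nu)}=u_k$ with $\cG_k=1$,
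$\hat\cF_k=\cF_k=0$ and $y_k^d=0$. If $Q$ is Schur, any initial state with $0<|s_0|^a<\eta$ leads to
\eqref{erate}, so the error does not decay exponentially. Such states can be arbitrarily small. If $Q$ is
not Schur, Theorem~\ref{thm:con}(c) applies. The assertions about the clipped law follow from
Lemma~\ref{lem:gains} and parts (a) and (c) of Theorem~\ref{thm:con}.
\end{proof}

\section{Numerical example}\label{sec:num}
We evaluate the formulas above for the gains in the pendulum example of~\cite{S19}, in the ideal case of no
noise and an exact model estimate. No simulation is involved.

The observer there has $L=2.1$, $\beta=2$ and $p=7/5$, so $a=4/7$. The condition $w<1$ becomes
$|e^o_0|<2^{7/4}/\sqrt{2.1}\approx2.32$ rad. The original observer never removes a nonzero initial error in
this range. Instead,
\[ |e^o_k|\sim\frac{(7/4)^{7/4}}{\sqrt{2.1}}\,k^{-7/4}\approx1.84\,k^{-7/4}. \]
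The clipped observer removes every such error in one step.

The controller has $\nu=2$, $c_1=0.35$, $\eta=1$ and $q=11/9$, so $a=4/11$ and $Q(z)=z-0.65$. For almost
every initial state, the original law gives
\[ |e_k|\sim\frac{(11/8)^{11/4}}{1.65}\,k^{-11/4}\approx1.45\,k^{-11/4}. \]
The clipped law gives $e_{k+1}=0.65\,e_k$ for all $k\ge\frac{11}{4}|s_0|^{4/11}$.

\section{Conclusion}\label{sec:conc}
Neither theorem of~\cite{S19} holds as stated. The common gain of the two designs tends to $-1$ at the
origin, so almost every error decays like $k^{-1/a}$, for the observer always and for the controller when
$Q$ is Schur. For orders four and higher, the stated ordering of the controller gains also admits unstable
loops. Replacing the gain by its positive part gives a finite-time stable observer. Together with the Schur
condition on $Q$, it gives exponentially stable tracking, uniformly on bounded sets of initial errors. These
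two positive results concern modified laws and are not proofs of the original claims. All results assume
noise-free measurements, and those on tracking assume a model estimate that is eventually exact. Robustness
to noise and to persistent estimation error is not examined here.

\end{document}
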